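\documentclass[lettersize,journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,bm,url}
\usepackage{algorithm,algpseudocode}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\MSE}{\mathrm{MSE}^*_T}
\newcommand{\ket}[1]{|#1\rangle}

\begin{document}

\title{Optimal Probe Design for Classical and Quantum\\ Network Tomography on General Topologies}
\author{Claude}
\date{Autonomous unpublished manuscript}
\markboth{Preprint, January~2027}{}
\maketitle

\begin{abstract}
How many end-to-end probes does it take to estimate every link of a network? Allocation algorithms compete with the best mixture of a given list of probes. We study the best accuracy over \emph{all} probes.
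For quantum networks, we prove a min-cut law: the Fisher information about the links behind a cut, normalized and weighted by their noise entropies, is limited by the size of the cut. This gives a lower bound for every protocol, however entangled, in the form of a convex program. Unentangled probes attain the bound up to a constant factor on every bit-flip network whose noise is bounded away from zero. With logarithmic edge connectivity they attain it at all noise levels, and also for weak depolarizing noise.
For classical unicast with rare losses, we find a sharp threshold. If the strength of the network exceeds three, as it does in every $6$-edge-connected network, then one monitor placed anywhere is as accurate, up to a constant, as direct access to every link. At strength three, an identifiable network with $L$ links can need $\Omega(L)$ times more probes. All minimax bounds hold for every probe budget and against all online algorithms.
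\end{abstract}

\section{Introduction}

\IEEEPARstart{N}{etwork} tomography estimates the parameters of internal links from measurements taken at a few monitors. Identifiability theory tells us when unlimited data determine those parameters~\cite{gopalan,ma,spam}. Experimental design tells us how to divide $T$ probes among a given list~\cite{he}, and Wang et al.~\cite{opal} showed that this division can be learned online with vanishing regret.

Neither theory says how small the error can be. Once the regret has vanished, what remains is the error of the best allocation, and this depends on the list. A poor list can lose a factor that grows with the network, and no allocation recovers it. The issue is sharpest for quantum networks. The study in~\cite{opal} was confined to a star because no probes were available for other topologies. The probes found since then come with no guarantee that much better ones do not exist.

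This paper optimizes over the probes themselves. There are two difficulties. A lower bound must cover all distributed quantum circuits, including entangled and interactive ones. A matching design must learn about many links in each round, although their effects reach the monitors mixed together and over shared bottlenecks.

\subsection{Contributions}

$\blacktriangleright$ First, we prove a cut-set bound on the Fisher information of every quantum probe, on any topology and for any set of monitors (Lemma~\ref{lem:cut}).

$\blacktriangleright$ Second, we design two families of unentangled probes (Section~\ref{sec:design}) and show that they meet the bound. The resulting \emph{min-cut law} (Theorem~\ref{thm:main}) gives both the A-optimal value and the minimax error up to constants. It applies to every bit-flip network with noise bounded away from zero, and to all noise levels in well-connected networks. In these regimes, entanglement and joint measurements are worth at most a constant factor.

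$\blacktriangleright$ Third, we find the threshold at which classical unicast from a single monitor becomes as good as direct access to all links (Theorem~\ref{thm:unicast}). Identifiability is not enough, and neither is $4$-edge-connectivity. Strength above three is enough, and the number three cannot be lowered.

$\blacktriangleright$ Finally, the same single-monitor design learns arbitrary weak Pauli noise with one qubit per probe. When the monitor has bounded degree, it is order-optimal among all quantum protocols (Theorem~\ref{thm:pauli}).

\subsection{Related Works}

Gopalan and Ramasubramanian~\cite{gopalan} proved that one monitor identifies all links from closed trails exactly when the network is $3$-edge-connected. Ma et al.~\cite{ma} treat simple paths. He et al.~\cite{he} and Wang et al.~\cite{opal} optimize Fisher information over a given probe set.

Quantum network tomography was introduced for stars by de Andrade et al.~\cite{deandrade22,deandrade23}, who compared specific protocols and raised the question of how much entanglement helps. Wang et al.~\cite{spam} obtained identifiability on general topologies. Raghunadhan et al.~\cite{placement,nonideal} study monitor placement and compute Cram\'er--Rao bounds for specified path probes. Zheng et al.~\cite{zheng} do similar computations for optical networks. To our knowledge, no earlier work gives matching bounds over all probes on general topologies.

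Several of our ingredients are known. Bypassing a bit-flip link in the Hadamard basis comes from~\cite{deandrade23,spam}. Han, \"Ozg\"ur and Weissman~\cite{han} and Barnes, Han and \"Ozg\"ur~\cite{barnes} bound the information in a short classical message and find both linear and exponential dependence on its length. Lemma~\ref{lem:cut} is a quantum network counterpart, obtained through the Yao--Kremer decomposition~\cite{yao,kremer}. Our coded probes draw on random-sign sketches~\cite{sketch} and on network coding for monitoring~\cite{fragouli}. Disjoint spanning trees were used for fault localization in~\cite{harvey}. Building a spanning closed trail from two such trees is due to Jaeger~\cite{jaeger}, and the relation between random even subgraphs and small cuts is exploited in~\cite{pritchard}. What is new is the matching of these bounds on general topologies, together with the routing and covariance lemmas that make it possible.

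\section{Modeling and Formulation}\label{sec:model}

\subsection{General Network Tomography}

The network is a connected loopless multigraph $\mathcal G=(\mathcal N,\cL)$ with $N\ge2$ nodes and $L$ links. At least one node is a \emph{monitor}. Each use of link $\ell$ is faulty with an unknown probability $p_\ell$, independently across links and uses. We write $X_\ell\in\{0,1\}$ for the fault indicator. The parameter $\mu_\ell$ of~\cite{opal} is $1-p_\ell$. A \emph{trail} is a walk that repeats no link.

A \emph{region} is a set $S$ of non-monitor nodes. Let $\cL(S)$ be the set of links with at least one end in $S$, and let $\partial S$ be the set of links with exactly one end in $S$. The \emph{merged graph} is obtained by identifying all monitors into a root $r$ and dropping loops. Its cuts are the sets $\partial S$, and we denote its edge connectivity by $k=\min_{S\neq\emptyset}|\partial S|$.

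The letters $c$ and $C$ denote positive universal constants, and $\asymp$ means equality up to such constants. The binary entropy in bits is $h(\cdot)$.

\subsection{Classical Loss Network Tomography}

Here a fault drops the packet. A \emph{unicast probe} follows a trail between two monitors, which may coincide, as in~\cite{gopalan}. Let $\bm q\in\{0,1\}^L$ be the indicator of the trail, $|\bm q|$ its length, and $\theta_\ell=-\ln(1-p_\ell)$. The outcome $Y\in\{0,1\}$ records arrival, so $\E Y=e^{-\bm q\cdot\bm\theta}$.

\subsection{Quantum Network Tomography}

Link $\ell$ is the qubit channel $\rho\mapsto(1-p_\ell)\rho+p_\ell\mathcal K(\rho)$, where $\mathcal K$ is a known channel. \emph{Bit-flip} links have $\mathcal K(\rho)=\sigma_X\rho\sigma_X$, and \emph{depolarizing} links have $\mathcal K(\rho)=I/2$.

A \emph{quantum probe} is any finite distributed circuit, with a fixed schedule, in which each link carries at most one qubit. Monitors may share entanglement, communicate freely, and end with any joint measurement with finitely many outcomes. The other nodes start from fresh local qubits and may apply any local operations, but they have no channel other than the links. Only the monitors' classical outcomes are kept from one probe to the next. This class includes the root-independent multicast used in~\cite{opal}.

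\subsection{Objectives}

Fix noise levels $\bm\epsilon\in(0,\frac12]^L$. Let $\bm I_m(\bm p)$ be the Fisher information matrix (FIM) of probe $m$. An allocation $\bm\phi$ is a finitely supported distribution on probes. Its A-criterion at $\bm p=\bm\epsilon$ is $F=\tr(\sum_m\phi_m\bm I_m(\bm\epsilon))^{-1}$. We write $F^*$ for the infimum of $F$ over allocations on \emph{all} probes. This is the benchmark in the regret of~\cite{opal} when the probe set is unrestricted.

An \emph{online algorithm} chooses $T\ge1$ probes, each depending on the earlier outcomes, and returns an estimate $\hat{\bm p}$. Its \emph{error} is the supremum of $\E\|\hat{\bm p}-\bm p\|_2^2$ over $\bm p\in\prod_\ell[0,\epsilon_\ell]$. We write $\MSE$ for the infimum of this error over all online algorithms.

\section{Flow-Based Probe Design}\label{sec:design}

For link weights $\bm w$, define the polytope
\[
\cX(\bm w)=\Big\{\bm x\in[0,1]^L:\sum_{\ell\in\cL(S)}w_\ell x_\ell\le|\partial S|\ \ \forall\text{ regions }S\Big\}.
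\]
Think of $x_\ell$ as the fraction of rounds in which link $\ell$ is observed, and of $w_\ell$ as the number of bits needed to report one observation. The constraints say that the reports can flow to the monitors. We use $\bm w=\bm1$ and $\bm w=\bm h$, where $h_\ell=h(\epsilon_\ell)$.

\subsection{Bypass Probes}

To \emph{sense} a bit-flip link, one end sends $\ket0$ across it, and the other end receives $\ket{X_\ell}$. A Hadamard gate turns this state into $\ket+$ or $\ket-$. Later bit flips leave both states unchanged up to a phase, so the result can travel to a monitor without error. A \emph{bypass probe} does this for a set $D$ of links along link-disjoint trails, and it reveals $(X_\ell)_{\ell\in D}$.

The probe is \emph{passive} if every trail also starts at a monitor, which sends $\ket+$. Internal nodes then only apply Hadamard gates before and after the sensed links. They prepare and measure nothing, as required in~\cite{spam}.

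\begin{lemma}[Routing]\label{lem:route}
Let $\bm x\in\cX(\bm1)$. There is a random bypass probe that senses each link $\ell$ with probability $x_\ell$. If $k\ge2$, there is a random passive one that senses it with probability $x_\ell/4$.
\end{lemma}

\subsection{Coded Probes}

When faults are rare, spending a whole qubit on each observation is wasteful. Coded probes pool many links into random parities before routing them. Let $\tau$ be the largest number of link-disjoint spanning trees of the merged graph that together contain at most half of every cut. Suppose $\tau\ge2$, and set
\[
K=\lfloor\tau/2\rfloor,\quad K_\ell=\min\{K,\lceil8\ln(1/\epsilon_\ell)\rceil\},\quad\gamma=\tfrac1{448}.
\]
Fix $2K$ such trees, split them into two families of $K$, and let $\cR$ be the set of remaining links. Fix one end of each link as its \emph{receiver}. Algorithm~\ref{alg:coded} describes one round.

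\begin{algorithm}[t]
\caption{Coded probe for $\bm x\in\cX(\bm h)$}\label{alg:coded}
\begin{algorithmic}[1]
\State Pick one of the two families uniformly, and call its trees $\cT_1,\dots,\cT_K$.
\State For each $j$, partition $\{\ell:K_\ell\ge j\}$ into groups $A$ with $\sum_{\ell\in A}\gamma x_\ell\epsilon_\ell\le1/8$. Give the groups link-disjoint subtrees of $\cT_j$, each containing the receivers of its group.\label{line:group}
\State Draw link-disjoint paths in $\cR$, one from each subtree to $r$, so that each link is used with probability at most $1/2$.\label{line:route}
\State Sense each link $\ell$ outside the chosen trees and paths independently with probability $\gamma x_\ell$. Let $\xi_\ell$ indicate this, and let $Z_\ell$ be the bit received.
\State Draw independent uniform signs $s_{\ell,A}$ for all $\ell\in A$.
\State For each group $A$, compute $\prod_{\ell\in A:\,\xi_\ell Z_\ell=1}s_{\ell,A}$ along its subtree and forward it along its path. The monitors record the received sign as $Y_A$.\label{line:parity}
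\end{algorithmic}
\end{algorithm}

Line~\ref{line:parity} accumulates a parity toward the start of the path, using CNOT gates and sending each bit in the Hadamard basis. Each link is therefore used at most once, and no entanglement is created. For a subtree containing $r$, the path is empty and the monitors combine their bits classically.

Link $\ell$ belongs to $K_\ell$ groups. Let $U_\ell$ and $U'_\ell$ be the averages over these groups of $s_{\ell,A}Y_A$ and of $Y_A$, respectively. Put $\psi(u)=\operatorname{sign}(u)\max\{2|u|-1,0\}$, and define the observable function
\[
g_\ell(\vartheta)=\xi_\ell\big[(1-\vartheta)\psi(U_\ell)-\vartheta\,\psi(U'_\ell)\big].
\]
Let $z_\ell$ be the probability that $Z_\ell=1$ when $\ell$ is sensed. It equals $p_\ell$ for bit-flip links and $p_\ell/2$ for depolarizing links.

\begin{lemma}[Decoupling]\label{lem:coded}
Suppose the links are bit-flip, or depolarizing with $\max_\ell\epsilon_\ell\le1/(16N)$. Then Lines~\ref{line:group} and~\ref{line:route} can be carried out. Moreover, for all $\bm p\in\prod_\ell[0,\epsilon_\ell]$ and $\vartheta\in[0,\epsilon_\ell]$,
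\[
\E g_\ell(\vartheta)=\beta_\ell(\bm p)(z_\ell-\vartheta),\qquad \E g_\ell(\vartheta)^2\le6\Gamma\gamma x_\ell\epsilon_\ell ,
\]
where $\beta_\ell$ is a polynomial with $\beta_\ell(\bm p)\ge\gamma x_\ell/4$, and
\[
\Gamma=1+e^{-\tau/24}/\epsilon_{\min}.
\]
\end{lemma}

The root of $\E g_\ell$ is $z_\ell$ whatever the other parameters are. Each link can thus be estimated separately, although it is observed only in parities with others.

\subsection{Online Estimation}

We use projected stochastic approximation~\cite{nemirovski}, in the following standard form.

\begin{lemma}\label{lem:sa}
Let $\Pi$ be the projection onto a box containing $\bm\theta$. Let $\bm g_1,\bm g_2,\dots$ be independent copies of a random map $\bm g$ such that, for some $\kappa>0$ and all $\bm\vartheta$ in the box,
\[
\E\bm g(\bm\vartheta)\cdot(\bm\theta-\bm\vartheta)\ge\kappa\|\bm\theta-\bm\vartheta\|^2,\qquad\E\|\bm g(\bm\vartheta)\|^2\le B .
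\]
From any $\bm\vartheta_0$ in the box, the iteration
\begin{equation}\label{eq:sa}
\bm\vartheta_t=\Pi\Big(\bm\vartheta_{t-1}+\frac{\bm g_t(\bm\vartheta_{t-1})}{\kappa(t+1)}\Big)
\end{equation}
satisfies $\E\|\bm\vartheta_T-\bm\theta\|^2\le B/(\kappa^2T)$.
\end{lemma}

\begin{proof}
Let $a_t=\E\|\bm\vartheta_t-\bm\theta\|^2$ and $b=B/\kappa^2$. Projection does not increase the distance to $\bm\theta$, so $a_t\le\frac{t-1}{t+1}a_{t-1}+b/(t+1)^2$. Induction gives $a_t\le b/(t+1)$ for $t\ge1$.
\end{proof}

\section{Analysis}\label{sec:analysis}

\subsection{A Cut-Set Bound for All Quantum Probes}

Define the \emph{efficiency} of probe $m$ for link $\ell$ as
\[
e_\ell=p_\ell(1-p_\ell)[\bm I_m(\bm p)]_{\ell\ell}.
\]
Observing $X_\ell$ directly has efficiency one.

\begin{lemma}[Cut-set bound]\label{lem:cut}
For every quantum probe, every channel $\mathcal K$ and every $\bm p\in(0,\frac12]^L$, we have $e_\ell\le1$ for all $\ell$. For every region $S$,
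\begin{align}
\sum_{\ell\in\cL(S)}h(p_\ell)\,e_\ell&\le2|\partial S|,\label{eq:lin}\\
\sum_{\ell\in\cL(S)}e_\ell&\le2^{|\partial S|}.\label{eq:exp}
\end{align}
\end{lemma}

\subsection{The Min-Cut Law}

Consider the two convex programs
\[
\Phi=\!\min_{\bm x\in\cX(\bm h)}\sum_{\ell}\frac{\epsilon_\ell(1-\epsilon_\ell)}{x_\ell},\quad
\Psi_T=\!\min_{\bm x\in\cX(\bm h)}\sum_{\ell}\frac{\epsilon_\ell^2}{1+T\epsilon_\ell x_\ell}.
\]

\begin{theorem}[Min-cut law]\label{thm:main}
The following hold for every network, every set of monitors, every $\bm\epsilon\in(0,\frac12]^L$ and every $T\ge1$.
\begin{enumerate}
\item[(a)] For any $\mathcal K$, $F^*\ge\Phi/2$ and $\MSE\ge\Psi_T/158$.
\item[(b)] For bit-flip links, bypass probes achieve $F\le\Phi/h_{\min}$ and error at most $2\Psi_T/h_{\min}$. If $k\ge2$, passive bypass probes achieve four times these bounds.
\item[(c)] Suppose $\tau\ge2$, and the links are bit-flip, or depolarizing with $\max_\ell\epsilon_\ell\le1/(16N)$. Then coded probes achieve $F\le C\Gamma\Phi$ and error at most $C\Gamma\Psi_T$.
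\end{enumerate}
\end{theorem}

To express (c) through $k$, we use three results about a $k$-edge-connected loopless multigraph on at most $N$ nodes.
\begin{itemize}
\item It has $\lfloor k/2\rfloor$ link-disjoint spanning trees~\cite{nashwilliams,tutte}.
\item If $k\ge C\ln N$ and each link is kept independently with probability $3/8$, then with positive probability every cut keeps between a quarter and a half of its links~\cite{karger}.
\item It has a spanning tree containing at most a fraction $C_0/k$ of every cut, where $C_0$ is universal. This is the strong thin tree theorem of the recent preprint~\cite{thin}.
\end{itemize}
We use the third result only for the last sentence of the next corollary.

\begin{corollary}\label{cor:tight}
For links as in Theorem~\ref{thm:main}(c), if $k\ge C\ln(N/\epsilon_{\min})$, then
\[
F^*\asymp\Phi\qquad\text{and}\qquad\MSE\asymp\Psi_T .
\]
By the strong thin tree theorem, $k\ge C\ln(1/\epsilon_{\min})$ suffices, whatever the size of the network.
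\end{corollary}

\begin{proof}
Packing trees in the sampled graph gives $\tau\ge\lfloor k/8\rfloor$. Alternatively, remove thin trees one at a time. While at most half of each cut has been removed, the next tree takes at most a fraction $2C_0/k$ of each cut. Hence $\tau\ge\lfloor k/(4C_0)\rfloor$. In both cases a large enough $C$ gives $\tau\ge2$ and $\Gamma\le2$.
\end{proof}

\textbf{Implications of Theorem~\ref{thm:main}.}
\emph{First}, in these regimes the difficulty of bit-flip tomography is set by cuts. The distance from a link to the monitors plays no role.

\emph{Second}, the theorem bounds the value of entanglement. For example, if all flip probabilities lie in $[0.1,0.5]$, then on no topology can any protocol improve the A-criterion of bypass probes by a factor of $4.3$.

\emph{Third}, the lower bound is robust. The proof of~\eqref{eq:lin} allows a different measurement for each link, so $F^*\ge\Phi/2$ also holds for the quantum FIM used as a benchmark in~\cite{deandrade23}. If a probe may use each link $w$ times, as the cyclic probes of~\cite{nonideal} do with $w=2$, then part~(a) loses at most a factor $w^2$ (Appendix~\ref{app:main}).

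\subsubsection*{Proof Overview of Theorem~\ref{thm:main}}
Whatever happens inside a region, the state outside it stays in a fixed space of dimension at most $2^{|\partial S|}$. The independent faults inside share this space, and efficiency $e_\ell$ consumes at least $h(p_\ell)e_\ell/2$ bits of it. So half the efficiency vector of any probe lies in $\cX(\bm h)$, which gives (a). Conversely, Lemmas~\ref{lem:route} and~\ref{lem:coded} turn a point of the polytope into a probe. Appendices~\ref{app:cut}--\ref{app:main} contain the complete proofs.

\section{Case Study for Classical Network Tomography}\label{sec:classical}

Let $\epsilon_\ell=\epsilon$ for all links. With direct access, one can probe a single link in each round. This has error of order
\[
\mathcal D_T=\min\{L\epsilon^2,\;L^2\epsilon/T\}.
\]
A distant monitor seems much worse off, because it obtains a link as a difference of long and noisy trails. However, a long trail also carries information about many links. The two effects cancel if the links of the trail vary almost independently. We determine when this can be guaranteed.

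The \emph{strength} of $\mathcal G$ is the minimum, over partitions of $\mathcal N$ into $s\ge2$ parts, of the number of links between parts divided by $s-1$. A $6$-edge-connected network has at least $3s$ such links, so its strength exceeds three.

\begin{theorem}[Single-monitor threshold]\label{thm:unicast}
Consider unicast loss tomography with $\epsilon\le1/(2N)$ and any $T\ge1$.
\begin{enumerate}
\item[(a)] On every network, $\MSE\ge c\,\mathcal D_T$, even if all nodes are monitors.
\item[(b)] If the strength exceeds three, then $\MSE\le C\,\mathcal D_T$ with a single monitor at any node.
\item[(c)] There are arbitrarily large single-monitor networks of strength three, and also $4$-edge-connected ones, on which $\MSE\ge c\min\{L\epsilon^2,\,L^3\epsilon/T\}$.
\end{enumerate}
\end{theorem}

The networks in (c) are $3$-edge-connected, hence identifiable~\cite{gopalan}. They still need $\Omega(L)$ times more probes than direct access to reach a small error.

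\textbf{Random Spanning Trails.}
A graph of strength at least $j$ has $j$ link-disjoint spanning trees~\cite{nashwilliams,tutte}. So if the strength exceeds three, $\mathcal G$ has disjoint spanning trees $\cT_1,\cT_2,\cT_3$, and every cut has at least four links. In this section $\cR$ denotes the links outside these trees, and tree indices are taken modulo three. In Algorithm~\ref{alg:trail}, one tree provides connectivity, one provides randomness, and one repairs parity.

\begin{algorithm}[t]
\caption{Random spanning trail with parameter $\lambda\in(0,\frac12]$}\label{alg:trail}
\begin{algorithmic}[1]
\State Draw $i\in\{1,2,3\}$ uniformly and take all links of $\cT_i$.
\State Independently add each link of $\cT_{i+1}$ with probability $1/2$ and each link of $\cR$ with probability $\lambda$.
\State Add the unique subset of $\cT_{i+2}$ that makes all degrees even.
\State Probe an Euler tour of this subgraph, starting at the monitor.
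\end{algorithmic}
\end{algorithm}

\begin{lemma}\label{lem:cov}
The indicator $\bm q$ of this trail satisfies $\E[\bm q\bm q^\top]\succeq\frac\lambda6\mathrm{Id}$.
\end{lemma}

\textbf{Estimator for Link Parameters.}
Let $\bar\theta=-\ln(1-\epsilon)$, $\lambda=N/(2L)$ and $\kappa=\lambda/6$. Part (b) is attained by running~\eqref{eq:sa} on $[0,\bar\theta]^L$ with
\begin{equation}\label{eq:field}
\bm g(\bm\vartheta)=e^{\bar\theta|\bm q|}\big(e^{-\bm q\cdot\bm\vartheta}-Y\big)\bm q .
\end{equation}
Once the trees are known, a round takes $O(L)$ time. The proofs are in Appendix~\ref{app:classical}.

\textbf{Delay Tomography.}
For additive delays no small-noise condition is needed. If link delays are independent Gaussians with unknown means and variance $\sigma^2$, a trail has FIM $\bm q\bm q^\top/(\sigma^2|\bm q|)$, whose trace is $1/\sigma^2$. Hence $F^*\ge L^2\sigma^2$, which is the value for direct access. When the strength exceeds three, Lemma~\ref{lem:cov} with $\lambda=1/2$ gives $F^*\le12L^2\sigma^2$ from one monitor.

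\section{Case Study for Quantum Network Tomography}\label{sec:quantum}

\subsection{Trees and Grids}

Take bit-flip links with $\epsilon_\ell=1/2$, so that $\MSE\asymp\Psi_T$ on every network.

In a tree with monitors at the leaves and no node of degree two, every region has $|\cL(S)|\le2|\partial S|$. So $x_\ell=1/2$ is feasible and $\MSE\asymp L/T$. Every such tree is as easy as a star, whatever its depth.

In an $n\times n$ grid with monitors on the boundary, $|\cL(S)|\le4|S|$ and $|\partial S|\ge4\sqrt{|S|}$, so $x_\ell=1/n$ is feasible. The constraint for the whole interior shows that this is optimal up to a constant. Thus $\MSE\asymp\min\{L,L^{3/2}/T\}$. With one monitor, the grid has $\MSE\asymp\min\{L,L^2/T\}$.

\subsection{Weak Noise and the Need for Connectivity}

Let $\epsilon_\ell=\epsilon$ and $Lh(\epsilon)\le k$. Then $\bm x=\bm1$ is feasible. Under Corollary~\ref{cor:tight}, a single monitor achieves error $O(L\epsilon/T)$, as if every link were measured in every round. This is a factor $L$ better than reading one link per round.

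Connectivity of order $\ln(1/\epsilon)$ is necessary for the law to hold with a universal constant. Take a path of $n=\lfloor1/h(\epsilon)\rfloor$ bundles, each of $k$ parallel links, with the monitor at one end. Here $L=nk$ and $\Phi=L\epsilon(1-\epsilon)$. By~\eqref{eq:exp}, every probe has $\sum_\ell e_\ell\le2^k$, so $F^*\ge L^2\epsilon(1-\epsilon)/2^k$. Therefore
\[
F^*/\Phi\ge k\,2^{-k}\lfloor1/h(\epsilon)\rfloor .
\]
This has the same form as $\Gamma$, up to the constant in the exponent and a logarithmic factor.

\subsection{General Pauli Channels}

Now let each link be an arbitrary Pauli channel that multiplies $\sigma_a$ by $e^{-\theta_{\ell,a}}$ for $a\in\{X,Y,Z\}$. Suppose $0\le\theta_{\ell,a}\le\bar\theta\le1/N$. The error is the worst-case mean squared error of these $3L$ parameters.

\begin{theorem}\label{thm:pauli}
Suppose the strength exceeds three and there is one monitor, of degree $d$. With one qubit per probe, and only single-qubit Clifford gates at internal nodes, one can achieve error at most $C\min\{L\bar\theta^2,L^2\bar\theta/T\}$. Every online algorithm using arbitrary quantum probes has error at least $c\min\{L\bar\theta^2,2^{-d}L^2\bar\theta/T\}$.
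\end{theorem}

The proof is in Appendix~\ref{app:classical}.

\section{Conclusion}

We determined the best accuracy of network tomography over all probes, up to constants, for broad classes of networks. For quantum probes it is given by an entropy-weighted flow program. For unicast with rare losses it equals the accuracy of direct access once the strength exceeds three.

Some cases remain open. We do not determine the optimum for each network when both noise and connectivity are low, or when depolarizing noise is strong. The unicast threshold is sharp in strength, but in edge connectivity the value five is undecided. Our designs assume ideal gates and trails that may revisit nodes, and the unnamed constants are large.

\appendices

\section{Detailed Proof of Lemma~\ref{lem:cut}}\label{app:cut}

Write $v_\ell=p_\ell(1-p_\ell)$. Given all fault indicators, the law of the outcome $Y$ does not depend on $\bm p$. The score for $p_\ell$ is therefore $(\E[X_\ell|Y]-p_\ell)/v_\ell$, and
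\begin{equation}\label{eq:eff}
e_\ell=\Var(\E[X_\ell|Y])/v_\ell\le1 .
\end{equation}

\textbf{Step 1. The outside state has small dimension.}
Fix $S$ and let $X=(X_\ell)_{\ell\in\cL(S)}$. View the probe as a two-party protocol. The inside party knows $X$, runs the nodes of $S$, and applies $\mathcal K$ on the faulty links of $\cL(S)$. On a boundary link it does so just before sending or just after receiving. The outside party runs everything else, including the noise of the other links. Purify both parties locally, and omit the final measurement.

We claim that after $j$ qubits have crossed $\partial S$, the joint state has the form
\[
\sum_{u\in\{0,1\}^j}\ket{a_u(X)}\otimes\ket{b_u},
\]
with unnormalized vectors, where the outside vectors $\ket{b_u}$ do not depend on $X$~\cite{yao,kremer}. This holds initially and is preserved by local isometries. When a qubit is sent, expand the sender's vectors in the computational basis of that qubit, and attach the basis vector to the receiver. This doubles the number of terms and keeps the outside vectors independent of $X$.

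Hence, for every value of $X$, the final state of the outside system $O$ is supported on the same subspace, of dimension at most $2^{|\partial S|}$. Let $P$ be the projector onto it.

\textbf{Step 2. Proof of~\eqref{eq:lin}.}
By data processing, the chain rule with independent $X_\ell$, and the fact that $X$ is classical, the mutual informations in bits satisfy
\begin{equation}\label{eq:mi}
\sum_{\ell\in\cL(S)}\!I(X_\ell;Y)\le\!\sum_{\ell\in\cL(S)}\!I(X_\ell;O)\le I(X;O)\le|\partial S| .
\end{equation}
The refined Pinsker inequality~\cite{pinsker} states that the divergence of $\mathrm{Bernoulli}(a)$ from $\mathrm{Bernoulli}(p)$, in nats, is at least $\alpha(p)(a-p)^2$. Here $\alpha(p)=\frac1{1-2p}\ln\frac{1-p}p\ge2$, with $\alpha(\frac12)=2$. Taking $a=\E[X_\ell|Y]$ and averaging shows that $I(X_\ell;Y)$ is at least $\alpha(p_\ell)v_\ell e_\ell$ nats.

It remains to show that, for $p\le\frac12$, each of the two terms of the entropy is at most $\alpha(p)p(1-p)$. For one term,
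\[
(1-p)\ln\tfrac1{1-p}\le p\le2p(1-p)\le\alpha(p)p(1-p).
\]
For the other term and $p<\frac12$, the inequality $p\ln\frac1p\le\alpha(p)p(1-p)$ rearranges to $p\ln\frac1p-(1-p)\ln\frac1{1-p}\ge0$. This holds because the left side is concave on $[0,\frac12]$ and vanishes at both ends. The case $p=\frac12$ follows by continuity. Thus $I(X_\ell;Y)\ge h(p_\ell)e_\ell/2$ in bits, and~\eqref{eq:mi} gives~\eqref{eq:lin}.

\textbf{Step 3. Proof of~\eqref{eq:exp}.}
Let $M_y$ be the measurement operator of outcome $y$. By Step~1, $\Pr(y|X)\le\tr(M_yP)$. The variables $(X_\ell-p_\ell)/\sqrt{v_\ell}$ are orthonormal. Their inner products with $\Pr(y|X)/\Pr(y)$ are $(\E[X_\ell|Y=y]-p_\ell)/\sqrt{v_\ell}$. Apply Bessel's inequality for each $y$ and average over $y$. With~\eqref{eq:eff}, this gives
\[
\sum_{\ell\in\cL(S)}e_\ell\le\sum_y\frac{\E[\Pr(y|X)^2]}{\Pr(y)}\le\sum_y\tr(M_yP)\le2^{|\partial S|}.
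\]
This completes the proof.\qed

\section{Detailed Proof of Lemma~\ref{lem:route}}\label{app:route}

\textbf{Bypass probes.}
Merge the monitors into the sink $r$. Replace each link $\ell$ by an arc $\ell^-\to\ell^+$ of capacity one. Add arcs of infinite capacity from both ends of $\ell$ to $\ell^-$, and from $\ell^+$ to both ends. Add a source with an arc of capacity $x_\ell$ to each $\ell^-$.

Consider a finite cut, and let $S$ be the set of original nodes on its source side. Each $\ell\in\partial S$ contributes one, and each $\ell\notin\cL(S)$ contributes at least $x_\ell$. As $\bm x\in\cX(\bm1)$, the cut has capacity at least $\sum_\ell x_\ell$. So some flow saturates all source arcs.

This flow is at most one on every arc. By integrality of the flow polytope, it is a convex combination of $0/1$ flows. Each of these gives link-disjoint trails to monitors, one starting with each link whose source arc is used. Sensing these first links gives the required probabilities.

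\textbf{Passive probes.}
For a link set $D$, let $d(S)$ count the ends of links of $D$ that lie in $S$, and define
\[
f(S)=|\partial S\setminus D|-d(S)=|\partial S|-2|D\cap\cL(S)| .
\]
The first expression shows that $f$ is submodular. Call $D$ \emph{feasible} if $f\ge0$ on all regions. Subsets of feasible sets are feasible. If $D$ is feasible, max-flow min-cut gives link-disjoint paths that avoid $D$ and lead from all ends of its links to monitors. Joining the two paths at each link of $D$ gives a passive probe that senses $D$.

\emph{Claim.} If $D$ is a maximal feasible subset of a link set $E$, then $\sum_{\ell\in E}x_\ell\le4|D|$.

By maximality, each $\ell\in E\setminus D$ lies in $\cL(S)$ for some $S$ with $f(S)\le1$. Let $S_0$ be the union of all regions with $f=0$. Submodularity and $f\ge0$ give $f(S_0)=0$. Let $S_1,\dots,S_n$ be the maximal regions with $f\le1$, and let $\bar S$ be their union.

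Each $S_i$ contains $S_0$, since $f(S_i\cup S_0)\le1$. For $i\ne j$, maximality gives $f(S_i\cup S_j)\ge2$, so $f(S_i\cap S_j)=0$ and $S_i\cap S_j=S_0$. The sets $P_i=S_i\setminus S_0$ are therefore disjoint.

Suppose $f(S_i)=1$, so that $P_i\neq\emptyset$. Then $P_i$ contains an end of a link of $D$, or it is joined to $S_0$ by a link outside $D$. Otherwise we would have $f(S_i)=f(S_0)+|\partial P_i|\ge k\ge2$. Since $f$ is subadditive and $|\partial S_0\setminus D|=d(S_0)$,
\[
f(\bar S)\le\sum_if(S_i)\le d(\bar S\setminus S_0)+|\partial S_0\setminus D|=d(\bar S).
\]
As $d(\bar S)\le2|D\cap\cL(\bar S)|$, we obtain $|\partial\bar S|\le4|D\cap\cL(\bar S)|$. Finally, $E\setminus D\subseteq\cL(\bar S)$ and $\bm x\in\cX(\bm1)$ give
\[
\sum_{\ell\in E}x_\ell\le|\partial\bar S|+|D\setminus\cL(\bar S)|\le4|D| ,
\]
which proves the claim.

Given weights $\bm y\ge0$, scan the links in order of decreasing weight, and keep each one that preserves feasibility. The claim applies to every prefix of this order. Summation by parts then gives $\sum_{\ell\in D}y_\ell\ge\bm y\cdot\bm x/4$. The convex hull of the indicators of feasible sets is down-closed, and we have shown that no nonnegative $\bm y$ separates $\bm x/4$ from it. Hence it contains $\bm x/4$.\qed

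\section{Detailed Proof of Lemma~\ref{lem:coded}}\label{app:coded}

\textbf{Step 1. Grouping.}
Root $\cT_j$ at $r$. Place each link with $K_\ell\ge j$ at its receiver, as an item of weight $\gamma x_\ell\epsilon_\ell<1/16$. Process the nodes from the leaves upward. The \emph{pieces} at a node are its own items and the leftover of each child, extended by the tree link to that child. Each piece weighs less than $1/16$.

Merge the pieces one at a time, and close a group whenever the weight reaches $1/16$. Pass the leftover to the parent. At $r$, the leftover forms a last group. The resulting subtrees are link-disjoint. Every group weighs at most $1/8$, and at least $1/16$ unless its subtree contains $r$.

\textbf{Step 2. Routing.}
Since $\epsilon_\ell\le\frac12$, we have $K_\ell\le7\log_2(1/\epsilon_\ell)$, and so $K_\ell\epsilon_\ell\le7h_\ell$. The number of groups, over all $K$ trees, whose subtree lies inside a region $S$ is thus at most
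\[
16\gamma\!\sum_{\ell\in\cL(S)}\!K_\ell x_\ell\epsilon_\ell\le112\gamma|\partial S|=\frac{|\partial S|}4\le\frac{|\partial S\cap\cR|}2 .
\]
Give one unit of supply to each group whose subtree avoids $r$, and let it enter at any node of that subtree. By max-flow min-cut, all supply can be routed to $r$ with at most $1/2$ on each link of $\cR$. Orient each link along its net flow, and write the flow as a convex combination of $0/1$ flows. Drawing one of them gives the paths of Line~\ref{line:route}, which we take to be simple.

Every link now avoids the chosen trees and paths with probability at least $1/2$. Hence $\gamma x_\ell/2\le\Pr(\xi_\ell=1)\le\gamma x_\ell$.

\textbf{Step 3. The estimating function.}
We have $Y_A=n_A\prod_{m\in A:\,\xi_mZ_m=1}s_{m,A}$, where $n_A=\pm1$ accounts for errors in transit. For bit-flip links, $n_A=1$. For depolarizing links, the group uses at most $2N$ links, and each flips the bit with probability at most $1/(32N)$. In both cases $\E n_A\ge7/8$ for any choice of trees and paths.

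Condition on the trees, the paths and the event $\xi_\ell=1$. For $A\ni\ell$, let $\tilde Y_A$ be $Y_A$ with the factor of $\ell$ removed. Let $W$ and $V$ be the averages of $\tilde Y_A$ and of $s_{\ell,A}\tilde Y_A$ over these $K_\ell$ groups. If $Z_\ell=1$, then $(U_\ell,U'_\ell)=(W,V)$. If $Z_\ell=0$, then $(U_\ell,U'_\ell)=(V,W)$. In both cases,
\begin{equation}\label{eq:split}
g_\ell(\vartheta)=(Z_\ell-\vartheta)\psi(W)+(1-Z_\ell-\vartheta)\psi(V).
\end{equation}
The bit $Z_\ell$, the signs $(s_{\ell,A})_A$ and the vector $(\tilde Y_A)_A$ are independent.

It follows that $V$ is an average of $K_\ell$ independent uniform signs, independent of $Z_\ell$. As $\psi$ is odd, the second term of~\eqref{eq:split} has mean zero. By Hoeffding's inequality and $K\ge\tau/3$,
\[
\E\psi(V)^2\le\Pr(|V|>\tfrac12)\le2e^{-K_\ell/8}\le2\Gamma\epsilon_\ell .
\]

With probability at least $7/8$, no other link of $A$ is both sensed and flipped. Otherwise $\tilde Y_A$ contains a uniform sign and has mean zero. So $\E W\ge(7/8)^2\ge3/4$. Since $\psi(u)\ge2u-1$ on $[-1,1]$, we get $\E\psi(W)\ge1/2$.

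Now remove the conditioning. We obtain $\E g_\ell(\vartheta)=\beta_\ell(z_\ell-\vartheta)$, where $\beta_\ell=\E[\xi_\ell\psi(W)]\ge\gamma x_\ell/4$ is a polynomial in $\bm p$. Also, $\E(Z_\ell-\vartheta)^2=z_\ell(1-2\vartheta)+\vartheta^2\le\epsilon_\ell$. Hence
\[
\E g_\ell(\vartheta)^2\le2\gamma x_\ell(\epsilon_\ell+2\Gamma\epsilon_\ell)\le6\Gamma\gamma x_\ell\epsilon_\ell ,
\]
as claimed.\qed

\section{Detailed Proof of Theorem~\ref{thm:main}}\label{app:main}

We use the van Trees inequality~\cite{gill}. Let each coordinate $u_j$ of a parameter range over an interval of length $2a_j$. Give the coordinates independent squared-cosine priors, whose Fisher information is $\pi^2/a_j^2$. Then
\begin{equation}\label{eq:vt}
\E\|\hat{\bm u}-\bm u\|^2\ge\sum_j\frac1{J_j+\pi^2/a_j^2},
\end{equation}
where $J_j$ is the Fisher information of the data about $u_j$, averaged over the prior. For a Bayes risk it suffices to treat deterministic algorithms. Their transcripts take finitely many values, with probabilities smooth in $\bm u$. The scores of successive rounds are martingale differences, so $J_j=\sum_{t\le T}\E[\bm I_{m_t}(\bm u)]_{jj}$, where $m_t$ is the probe chosen in round $t$.

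\textbf{Part (a).}
Take any allocation, and let $\bar{\bm e}$ be its average efficiency vector at $\bm p=\bm\epsilon$. Lemma~\ref{lem:cut} gives $\bar{\bm e}/2\in\cX(\bm h)$. Since $[\bm I^{-1}]_{\ell\ell}\ge1/[\bm I]_{\ell\ell}$, we get $F\ge\sum_\ell\epsilon_\ell(1-\epsilon_\ell)/\bar e_\ell\ge\Phi/2$.

For the minimax bound, put the prior on $\prod_\ell[\epsilon_\ell/2,\epsilon_\ell]$. There $h(p_\ell)\ge h_\ell/2$ and $p_\ell(1-p_\ell)\ge\epsilon_\ell/4$. Let $4\bm x$ be the efficiency vector averaged over the prior, the rounds and the transcript. Then $\bm x\in\cX(\bm h)$ and $J_\ell\le16Tx_\ell/\epsilon_\ell$. As $16\pi^2<158$, inequality~\eqref{eq:vt} bounds the error below by
\[
\sum_\ell\frac{\epsilon_\ell^2}{158+16T\epsilon_\ell x_\ell}\ge\frac{\Psi_T}{158}.
\]

If each link may be used $w$ times, regard the uses as parallel links, with efficiencies $e_{\ell,1},\dots,e_{\ell,w}$. The score for $p_\ell$ is the sum of their scores, so $e_\ell\le w\sum_ie_{\ell,i}$. Cuts grow by a factor $w$. Hence $\bm e/w^2$ is at most one in each coordinate and satisfies~\eqref{eq:lin}, and both arguments apply with a loss of $w^2$.

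\textbf{Part (b).}
If $\bm x\in\cX(\bm h)$, then $\bm x'=h_{\min}\bm x\in\cX(\bm1)$. The random probe of Lemma~\ref{lem:route} for $\bm x'$ has a diagonal FIM with entries $x'_\ell/(\epsilon_\ell(1-\epsilon_\ell))$. Choosing $\bm x$ optimally gives $F\le\Phi/h_{\min}$.

Now draw $T$ such probes independently. Estimate $p_\ell$ by the number of observed faults divided by $Tx'_\ell$, clipped to $[0,\epsilon_\ell]$, or by zero if $x'_\ell=0$. Its mean squared error is at most
\[
\min\Big\{\epsilon_\ell^2,\frac{\epsilon_\ell}{Tx'_\ell}\Big\}\le\frac{2\epsilon_\ell^2}{1+T\epsilon_\ell x'_\ell}\le\frac2{h_{\min}}\cdot\frac{\epsilon_\ell^2}{1+T\epsilon_\ell x_\ell}.
\]
Sum over $\ell$ and minimize over $\bm x$. For passive probes, replace $\bm x'$ by $\bm x'/4$.

\textbf{Part (c).}
Let $\bm z^0$ be the value of $\bm z$ at $\bm p=\bm\epsilon$, and let $\bm x$ attain $\Phi$. By Lemma~\ref{lem:coded}, the mean of the statistic $(g_\ell(z_\ell^0))_\ell$ has Jacobian $\operatorname{diag}(\beta_\ell)$ with respect to $\bm z$ at $\bm z^0$. So the FIM for $\bm z$ is invertible, and the Cram\'er--Rao inequality gives
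\[
[\bm I^{-1}]_{\ell\ell}\le\frac{\E g_\ell(z^0_\ell)^2}{\beta_\ell^2}\le\frac{96\,\Gamma\epsilon_\ell}{\gamma x_\ell}.
\]
Since $\bm p$ equals $\bm z$ or $2\bm z$, summing yields $F\le C\Gamma\Phi$.

For the error bound, let $\bm x$ attain $\Psi_T$. For each link with $x_\ell>0$, apply Lemma~\ref{lem:sa} to $g_\ell$ on $[0,\epsilon_\ell]$ with $\kappa=\gamma x_\ell/4$. Estimate the other links by zero. The mean squared error for $z_\ell$ is at most $\min\{\epsilon_\ell^2,96\Gamma\epsilon_\ell/(\gamma Tx_\ell)\}$. Summing gives error at most $C\Gamma\Psi_T$.\qed

\section{Detailed Proofs of Theorems~\ref{thm:unicast} and~\ref{thm:pauli}}\label{app:classical}

\begin{proof}[Proof of Lemma~\ref{lem:cov}]
Condition on $i$ and put $\chi_\ell=(-1)^{q_\ell}$. For a link $f$ in one of the three trees, let $Q_f$ be its fundamental cut, the unique cut that meets this tree only in $f$. A closed trail crosses every cut an even number of times. So for $f\in\cT_{i+2}$,
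\begin{equation}\label{eq:char}
\chi_f=\pm\prod_{g\in Q_f\cap\cT_{i+1}}\chi_g\prod_{\ell\in Q_f\cap\cR}\chi_\ell ,
\end{equation}
with a deterministic sign.

The set $Q_f\cap\cT_{i+1}$ is nonempty, because $\cT_{i+1}$ is spanning. These sets differ for distinct $f,f'\in\cT_{i+2}$, because $Q_f\triangle Q_{f'}$ is a nonempty cut and so meets $\cT_{i+1}$. The signs on $\cT_{i+1}$ are independent and uniform. Hence, even given the signs on $\cR$, all signs on $\cT_{i+1}\cup\cT_{i+2}$ have mean zero. They are also pairwise uncorrelated, except for \emph{pairs} $(f,g)$ with $Q_f\cap\cT_{i+1}=\{g\}$. The pairs are disjoint, and each has $Q_f=Q_g$.

Thus $\Cov(\bm q\,|\,i)$ is block diagonal, with the following blocks outside $\cT_i$.
\begin{itemize}
\item A link of $\cR$ has variance $\lambda(1-\lambda)\ge\lambda/2$.
\item An unpaired link of $\cT_{i+1}\cup\cT_{i+2}$ has variance $1/4\ge\lambda/2$.
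\item By~\eqref{eq:char}, the block of a pair has least eigenvalue $\frac14(1-(1-2\lambda)^{|Q_f\cap\cR|})$. This is at least $\lambda/2$ if $Q_f$ meets $\cR$.
\end{itemize}
Call a link \emph{bad for $i$} if it lies in a pair whose cut misses $\cR$. Its fundamental cut then has no link of $\cR$ and exactly one link from each tree other than $\cT_i$.

If a link of $\cT_j$ were bad for both values $i\ne j$, its fundamental cut would have exactly three links. This is excluded, as every cut has at least four. So for at least one of the three values of $i$, every link lies in a block with least eigenvalue at least $\lambda/2$. Therefore $\E[\bm q\bm q^\top]\succeq\frac13\sum_i\Cov(\bm q\,|\,i)\succeq\frac\lambda6\mathrm{Id}$.
\end{proof}

For the lower bounds we use the following case of~\eqref{eq:vt}. Suppose there are $m$ coordinates, each ranging over an interval of length $2a$, and every probe has a FIM of trace at most $J$. By the Cauchy--Schwarz inequality, the error is at least
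\begin{equation}\label{eq:vt2}
\frac{m^2}{TJ+m\pi^2/a^2}.
\end{equation}

\begin{proof}[Proof of Theorem~\ref{thm:unicast}]
We have $\epsilon\le\bar\theta\le2\epsilon\le1/N$. The map $p\mapsto-\ln(1-p)$ has slope between $1$ and $2$ on $[0,\epsilon]$. So it suffices to prove the bounds for $\bm\theta\in[0,\bar\theta]^L$. In these coordinates a trail has FIM
\[
\frac{\bm q\bm q^\top}{e^{\bm q\cdot\bm\theta}-1}\preceq\frac{\bm q\bm q^\top}{\bm q\cdot\bm\theta}.
\]

\textbf{Part (a).}
On $[\bar\theta/2,\bar\theta]^L$ the trace is at most $2/\bar\theta$. Apply~\eqref{eq:vt2} with $m=L$ and $a=\bar\theta/4$.

\textbf{Part (b).}
Since $L>3(N-1)\ge N$, the choice $\lambda=N/(2L)$ is at most $1/2$. We check the hypotheses of Lemma~\ref{lem:sa} for~\eqref{eq:field}. Both $\bm q\cdot\bm\theta$ and $\bm q\cdot\bm\vartheta$ lie in $[0,\bar\theta|\bm q|]$. By the mean value theorem and Lemma~\ref{lem:cov},
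\[
\E\bm g(\bm\vartheta)\cdot(\bm\theta-\bm\vartheta)\ge\E\big(\bm q\cdot(\bm\theta-\bm\vartheta)\big)^2\ge\kappa\|\bm\theta-\bm\vartheta\|^2 .
\]
Put $\nu=e^{-\bm q\cdot\bm\vartheta}$. Using only $|Y|\le1$ and $\E[Y|\bm q]=e^{-\bm q\cdot\bm\theta}$, we get
\[
\E[(\nu-Y)^2|\bm q]\le2\,\E[(1-\nu)+(1-Y)\,|\,\bm q]\le4\bar\theta|\bm q| .
\]
With $\bar\theta\le1/N$ and $|\bm q|^2\le2N^2e^{|\bm q|/N}$, this gives
\[
\E\|\bm g\|^2\le4\bar\theta\,\E\big[|\bm q|^2e^{2|\bm q|/N}\big]\le8\bar\theta N^2\,\E e^{3|\bm q|/N}.
\]
The length $|\bm q|$ is at most $3N$ plus a binomial variable of mean at most $N/2$. Hence $\E e^{3|\bm q|/N}\le\exp(9+\frac N2(e^{3/N}-1))\le C$.

As $\kappa=N/(12L)$, Lemma~\ref{lem:sa} gives error at most $CL^2\bar\theta/T$. The error is also at most $L\bar\theta^2$, because the estimate lies in the box.

\textbf{Part (c).}
Let $n$ be a multiple of six. For $1\le j\le n$, bundle $j$ joins nodes $j-1$ and $j$. The monitor is node $0$. In the \emph{triple path}, each bundle has three links, and the strength is three. In the \emph{double ring}, each bundle has two links and node $n$ is identified with node $0$. The double ring is $4$-edge-connected.

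For $n/6<i\le n/3$, let $|u_i|\le\bar\theta/4$. Give the links of bundle $2i-1$ the parameter $\frac34\bar\theta+u_i$, and those of bundle $2i$ the parameter $\frac34\bar\theta-u_i$. Give all other links $\frac34\bar\theta$. If a trail uses $b_j$ links of bundle $j$, then $\partial(\bm q\cdot\bm\theta)/\partial u_i=b_{2i-1}-b_{2i}$.

A closed trail is connected and crosses each cut evenly. In the triple path, therefore, $b_j=2$ on an initial segment and $b_j=0$ afterward. In the double ring, either all $b_j=1$, or $b_j=2$ on an arc containing the monitor and $b_j=0$ elsewhere.

In every case at most two derivatives are nonzero, and each of these equals $\pm2$. If one is nonzero, the trail has at least $2n/3$ links, so $\bm q\cdot\bm\theta\ge n\bar\theta/3$. The FIM for $\bm u$ thus has trace at most $24/(n\bar\theta)$. An estimate of $\bm\theta$ gives an estimate of $\bm u$ with no larger error. Now apply~\eqref{eq:vt2} with $m=n/6$ and $a=\bar\theta/4$, noting that $L\asymp n$.
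\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:pauli}]
Draw a trail as in Theorem~\ref{thm:unicast}(b), and draw an independent uniform axis $a_\ell\in\{X,Y,Z\}$ for each link. The monitor sends the $+1$ eigenstate for the axis of the first link. Between links, a Clifford gate maps one axis to the next. The monitor measures along the last axis and obtains $Y=\pm1$. Let $\tilde{\bm q}\in\{0,1\}^{3L}$ indicate the pairs $(\ell,a_\ell)$ on the trail. Then $\E[Y|\tilde{\bm q}]=e^{-\tilde{\bm q}\cdot\bm\theta}$ and $|\tilde{\bm q}|=|\bm q|$.

For $\bm u\in\mathbb R^{3L}$, let $\bar u_\ell$ and $s_\ell^2$ be the mean and variance of $u_{\ell,a_\ell}$. Lemma~\ref{lem:cov} gives $\E q_\ell=\E q_\ell^2\ge\kappa$, and so
\[
\E(\tilde{\bm q}\cdot\bm u)^2=\E(\bm q\cdot\bar{\bm u})^2+\sum_\ell s_\ell^2\,\E q_\ell\ge\frac\kappa3\|\bm u\|^2 .
\]
The proof of Theorem~\ref{thm:unicast}(b) now applies with $\tilde{\bm q}$ and $\kappa/3$, which gives the upper bound.

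For the lower bound, restrict to bit-flip links with $p_\ell\in[\bar\theta/8,\bar\theta/4]$. These have $\theta_{\ell,X}=0$ and $\theta_{\ell,Y}=\theta_{\ell,Z}=-\ln(1-2p_\ell)\le\bar\theta$. An estimate of $\bm\theta$ gives an estimate of $\bm p$ with no larger error. Applying~\eqref{eq:exp} to the set of all non-monitor nodes shows that every probe has a FIM of trace at most $16\cdot2^d/\bar\theta$. Inequality~\eqref{eq:vt2} with $m=L$ and $a=\bar\theta/16$ completes the proof.
\end{proof}

\end{document}
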